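# Optimal Unbiased Backpropagation with Few Vector-Jacobian Products per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ sketch lets backpropagation serve a batch of $B$ examples with only $r$ vector-Jacobian products per layer. So does keeping $r$ examples and discarding the others. We ask up to what depth an unbiased backward pass, with sketches that may be adaptive and coordinated across layers, can beat this trivial alternative. For wide chains of random orthogonal layers with independent example-dependent gates, we find a sharp threshold, logarithmic in $B/r$. Below it, sketching gains a power of $B/r$ in variance. Above it, no method gains even a constant factor. We also compute the optimal variance for large batches exactly, with and without the usual requirement that each layer be unbiased. That requirement costs a factor exponential in the depth. The unrestricted optimum is attained by drawing a single mask, carrying it along the network, and weighting each path according to the number of distinct coordinates it visits.

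## 1 Introduction

Backpropagation spends one vector-Jacobian product (VJP) per example and per layer. At a linear node all examples share the same Jacobian, so the work can be pooled: once the incoming gradients are replaced by a matrix of rank $r$, only $r$ products are needed. Bakong, Massoulié, Oyallon and Scaman (2026) found the best unbiased replacement at a single node. They proposed applying it at every layer, and left open how sketches should be coordinated across layers.

Depth matters because of the gates between linear nodes. Gates differ from one example to the next, so they restore the rank that a sketch has just removed, and the next sketch adds variance again. One rank-$r$ method escapes this effect: backpropagating $r$ random examples multiplies the second moment by $B/r$ at any depth. This raises the question that we study:

> *Up to what depth is there a better use of $r$ VJPs per layer than backpropagating $r$ examples, and what is the best use?*

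We answer it for chains of $L$ gated random orthogonal layers of large width $n$. Write $p=r/n$ and $m=B/r$, and let $c$ be the share of a gate's second moment that is carried by its mean. ReLU-like gates have $c=1/2$.

**Contributions.**
**(1)** We show that the critical depth is
$$L_*=\frac{\log m}{(1-c)\log(1/p)}.$$
Below $(1-\varepsilon)L_*$, the optimal second moment is polynomially smaller than $m$. Above $(1+\varepsilon)L_*$, it is $(1-o(1))m$. The lower bound allows adaptive sketches, nonlinear estimators and unlimited side computation.
**(2)** For large batches, we show that the optimal growth factor per layer is exactly $\kappa=c+(1-c)/p$, and we give an estimator that attains it. Independent masks give $1/p$.
**(3)** We determine the optimal factor $\lambda$ among sketches that are unbiased layer by layer, as Bakong et al. assume. It satisfies $\kappa<\lambda<1/p$ for $0<c<1$. For weakly nonlinear gates the best such sketches have variance $e^{\Theta(\sqrt L)}$, while our estimator has bounded variance.
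**(4)** At every depth, we determine the optimum up to a factor $O(\log m)$.

Earlier work is reviewed in Section 6, and full proofs are in the Appendix.

## 2 Backpropagation under a VJP Budget

### 2.1 Gated Chains

Layers are numbered in the order of the backward pass. Norms and inner products of matrices are Frobenius unless stated otherwise. We write $Z^{(b)}$ for column $b$ of $Z$, and matrix products take precedence over the entrywise product $\odot$. The following objects are independent:

- the *seeds* $H\in\mathbb R^{n\times B}$, whose columns are independent uniform unit vectors;
- the *weights* $W_0,\dots,W_L$, which are Haar distributed on $O(n)$;
- the *gates* $D_\ell=\sqrt c\,\mathbf 1+\sqrt{1-c}\,\Xi_\ell\in\mathbb R^{n\times B}$, for $1\le\ell\le L$.

Here $c\in[0,1)$, $\mathbf 1$ is the all-ones matrix, and the entries of the $\Xi_\ell$ are i.i.d., bounded, centered and of variance one. The gradient matrix $G$ has columns
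$$G^{(b)}=W_L\operatorname{diag}(D_L^{(b)})\,W_{L-1}\cdots\operatorname{diag}(D_1^{(b)})\,W_0H^{(b)},$$
so that $\mathbb E\|G\|^2=B$.

Up to scaling, this is the backward pass of a linear network with dropout and keep probability $c$. With $c=1/2$ it idealizes a ReLU network, by treating activation patterns as independent of the weights and of each other.

Throughout, $n\to\infty$ first, with $L$, $p=r/n\in(0,1)$, $m=B/r>1$ and the gate law fixed.

### 2.2 Schemes and Their Cost

A *scheme* knows the seeds and all the gates, and may use private randomness. For $\ell=0,\dots,L$ in turn, it chooses $U_\ell\in\mathbb R^{n\times r}$ from what it has seen, and receives the $r$ products $W_\ell U_\ell$. It then outputs any function $\widehat G$ of its *transcript*, which consists of the data, its random bits and the answers. We may assume that $U_\ell$ has orthonormal columns, and we write $P_\ell=U_\ell U_\ell^\top$.

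The scheme is *unbiased* if $\mathbb E[\widehat G\mid H,D,W]=G$. Its *cost* is then
$$\frac1B\,\mathbb E\|\widehat G\|^2=1+\frac1B\sum_b\mathbb E\|\widehat G^{(b)}-G^{(b)}\|^2 .$$
This is one plus the end-to-end version of the distortion of Bakong et al. Let $V$ be the least cost of an unbiased scheme as $n\to\infty$. All bounds on $V$ hold for both the lower and the upper limit.

Keeping $r$ uniformly chosen examples and rescaling them costs $m$. Independent uniform coordinate masks of size $r$ cost $p^{-L-1}$.

**Definition 2.1 (Local unbiasedness).** A scheme is *locally unbiased* if it proceeds as follows from $\widehat Z_0=H$. At step $\ell$ it draws an integrable matrix $\widetilde Z_\ell$ of rank at most $r$ whose conditional mean, given the transcript so far, is $\widehat Z_\ell$. It queries a subspace containing the range of $\widetilde Z_\ell$, and sets $\widehat Z_{\ell+1}=D_{\ell+1}\odot W_\ell\widetilde Z_\ell$. Its output is $W_L\widetilde Z_L$. We write $V_{\rm loc}$ for the least cost of such schemes.

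This covers the sketches $\widetilde Z_\ell=R_\ell\widehat Z_\ell$ with $\operatorname{rank}R_\ell\le r$ and conditional mean $\mathbb E R_\ell=I$. In particular it covers the fixed-rank sketches of Bakong et al., whose sampling rules depend on the weights only through $W_\ell^\top W_\ell=I$.

### 2.3 Splitting the Gradient by Gate Fluctuations

For $A\subseteq[L]$, let $G_A$ be the gradient obtained on replacing $D_\ell$ by $\Xi_\ell$ for $\ell\in A$, and by $\mathbf 1$ otherwise. By multilinearity,
$$G=\sum_Aw_AG_A,\qquad w_A=\sqrt{c^{L-|A|}(1-c)^{|A|}},\qquad \mathbb E\langle G_A,G_{A'}\rangle=B\,1_{A=A'}.\tag{1}$$
The last identity holds because $\langle G_A,G_{A'}\rangle$ is linear in $\Xi_\ell$ for $\ell\in A\triangle A'$.

The numbers $w_A^2$ form a probability law, under which $|A|$ is distributed as
$$K\sim\operatorname{Binomial}(L,1-c).$$
We will see that $G_A$ can be estimated at cost $p^{-|A|-1}$ or at cost $m$, and that essentially nothing better is possible.

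## 3 Coordinated Sketches

### 3.1 First Strategy: Staying Locally Unbiased

After step $\ell$, the gradients lie in the range of $\Pi_\ell=W_\ell P_\ell W_\ell^\top$. The next gate leaves a fraction $\alpha=c+(1-c)p$ of their energy in this subspace and spreads the rest over its complement. Set
$$\Gamma_\ell=c\,\Pi_\ell+(1-c)p\,I,\qquad \lambda=\frac1p\Big(\sqrt{\alpha p}+\sqrt{(1-\alpha)(1-p)}\Big)^2 .$$

**Theorem 3.1 (Optimal locally unbiased sketching).** There is a constant $C$, not depending on $m$, such that
$$\frac{\lambda^L}{p+Cm^{-1/2}}\le V_{\rm loc}\le\frac{\lambda^L}{p}.$$

*Sketch of proof.* For the upper bound, sample directions in the two eigenspaces of $\Gamma_\ell$ at rates proportional to the square roots of the eigenvalues. For the lower bound, propagate a test matrix alongside the scheme and whiten it by $\Gamma_\ell^{-1/2}$ after each gate. Its norm stays bounded, while local unbiasedness forces its correlation with the estimate to grow by $\sqrt\lambda$ per layer. ∎

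The upper bound applies the sampling rule of Bakong et al. to $\Gamma_\ell$. Thus, for large batches, coordination cannot improve on this rule as long as every layer is kept unbiased.

### 3.2 Second Strategy: Transporting a Single Mask

We now require only the final output to be unbiased. Let $\bar W_\ell=W_{\ell-1}\cdots W_0$, with $\bar W_0=I$. Fix an example $b$ and express its gates in this moving frame:
$$M_\ell=\bar W_\ell^\top\operatorname{diag}(D_\ell^{(b)})\,\bar W_\ell .$$
Then $G^{(b)}=\bar W_{L+1}M_L\cdots M_1H^{(b)}$. This is the sum, over paths $j=(j_0,\dots,j_L)\in[n]^{L+1}$, of the vectors
$$x_j=(M_L)_{j_Lj_{L-1}}\cdots(M_1)_{j_1j_0}\,H_{j_0b}\;\bar W_{L+1}e_{j_L}.$$

**The estimator.** Draw one uniform set $S\subset[n]$ of size $r$, shared by all examples. Let $U_\ell$ consist of the columns of $\bar W_\ell$ indexed by $S$. Since $U_{\ell+1}=W_\ell U_\ell$, each answer serves as the next query. The answers determine $x_j$ for every path that stays in $S$. If $d(j)$ is the number of distinct coordinates of $j$, the *transported mask* outputs
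$$\widehat G^{(b)}=\sum_{j\in S^{L+1}}\frac{x_j}{\pi_{d(j)}},\qquad \pi_d=\prod_{i=0}^{d-1}\frac{r-i}{n-i}.\tag{2}$$
A path is rescaled only when it reaches a new coordinate. The mean of a gate never changes the coordinate, so it adds no variance.

**A fast version.** The weights in (2) need no extra VJPs, but the sum is expensive to evaluate. It can be replaced by $\widehat G_{\rm fast}=U_{L+1}Y_L$, where
$$Y_0=p^{-1}U_0^\top H,\qquad Y_\ell=\sqrt c\,Y_{\ell-1}+p^{-1}\sqrt{1-c}\;U_\ell^\top(\Xi_\ell\odot U_\ell Y_{\ell-1}).$$
Apart from the VJPs, this takes $O(nrB)$ operations per layer, as does applying a dense rank-$r$ sketch.

**Proposition 3.2 (Transported mask).** Let $r>L$. The estimator (2) is unbiased for all orthogonal weights, all gates and all seeds. Its cost is at most $\mathbb E[1/\pi_{K+1}]$, which tends to
$$\mathbb E\,p^{-K-1}=\frac{\kappa^L}{p},\qquad \kappa=c+\frac{1-c}{p}.$$
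Moreover, $B^{-1}\mathbb E\|\widehat G_{\rm fast}-\widehat G\|^2=O(1/n)$.

## 4 Limits of All Unbiased Schemes

Let $k_*=\log m/\log(1/p)$, so that $p^{-k_*}=m$ and $L_*=k_*/(1-c)$.

**Theorem 4.1 (Depth law).** Fix $p$ and the gate law.

(i) For all $L$ and $m$, with $\Psi=\mathbb E\min\{p^{-K-1},m\}$ and a constant $C_p$ depending only on $p$,
$$\frac{\Psi}{C_p(1+k_*)}\le V\le 2(1+k_*)\Psi .$$

(ii) For each $\varepsilon\in(0,1)$ there is $\varepsilon'>0$ such that, as $m\to\infty$ and uniformly in $L$,
$$\begin{aligned}
V&=(1-o(1))\,\kappa^L/p&&\text{if }L\le(1-\varepsilon)\,p\kappa\,L_*,\\
V&\le m^{1-\varepsilon'}&&\text{if }L\le(1-\varepsilon)L_*,\\
V&=(1-o(1))\,m&&\text{if }L\ge(1+\varepsilon)L_*.
\end{aligned}$$

(iii) For each fixed $m>1$, $V\to m$ as $L\to\infty$.

*Sketch of proof.* An unbiased estimator has a prescribed correlation with each $G_A$. It can obtain this correlation only from the conditional mean of $G_A$ given the transcript, so it must be large when that mean is small. The squared norm of the conditional mean starts at $B$. Each gate fluctuation multiplies it by about $p$ at most while it is much larger than $r$, and then drives it down to $r$. ∎

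The lower bounds remain valid for schemes whose squared bias per example tends to zero with $n$, such as the fast version.

One might also allow products with $W_\ell^\top$, for instance to mask the outputs of a layer rather than its inputs. Keeping $r$ examples is still asymptotically optimal after $O(\log m)$ layers. For $1<t<1/p$, let $\gamma_t=(1-1/t)(1-tp)$.

**Proposition 4.2 (Two-sided products).** Suppose that at step $\ell$ the scheme chooses matrices $U_\ell,U_\ell'$ with $r$ columns in total, and receives $W_\ell U_\ell$ and $W_\ell^\top U_\ell'$. For each $t\in(1,1/p)$, every unbiased scheme has limiting cost at least
$$\frac{m}{t+m\big(1-(1-c)\gamma_t/2\big)^{\lfloor L/2\rfloor}}.$$

**Discussion.** For fixed $L$ and $m\to\infty$, we have $V\to\kappa^L/p$ and $V_{\rm loc}\to\lambda^L/p$. If $0<c<1$, then $\lambda<1/p$ by Cauchy–Schwarz, and
$$\lambda-\kappa=2(1-p)\Big(\sqrt{(1-c)^2+c(1-c)/p}-(1-c)\Big)>0 .$$
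At $p=0.1$, the growth factors per layer are as follows.

| $c$ | Independent masks, $1/p$ | Best locally unbiased, $\lambda$ | Best unbiased, $\kappa$ |
|---|---|---|---|
| 0.5 | 10 | 7.58 | 5.5 |
| 0.9 | 10 | 3.44 | 1.9 |
| 0.99 | 10 | 1.64 | 1.09 |

Now take $c=1-\beta/L$ with $\beta>0$ fixed, which is the scaling of shaped activations (Li, Nica and Roy, 2022). Then
$$\kappa^L\le e^{\beta(1-p)/p},\qquad \lambda^L=\exp\Big(2(1-p)\sqrt{\beta L/p}+O(1)\Big).$$
In the large-batch limit, the variance of every locally unbiased scheme diverges with depth, while that of the transported mask stays bounded.

## 5 Conclusion & Future Work

In gated orthogonal chains, sharing VJPs across a batch helps up to depth $L_*$ and not beyond. For large batches, the best way to share them gives up unbiasedness at individual layers.

Our budget counts VJPs, so it does not cover high-rank sparse approximations such as per-element masks. Between depths $p\kappa L_*$ and $L_*$, a logarithmic gap remains. It is also open how the constants change for non-orthogonal weights, for gates produced by a true forward pass, or for schemes that query a layer in several rounds.

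## 6 Related Work

**Unbiased Low-Rank Approximation.** The optimum for a single matrix is due to Benzing et al. (2019) and Barnes, Cameron and Howard (2025). Bakong et al. (2026) derived it independently and applied it to a linear node. Li et al. (2026) optimize random projections for gradient estimation. These results optimize one sketch at a time.

**Repeated Sketching.** Oktay et al. (2021) observed that independent sketches make the variance grow exponentially with depth, whereas sampling examples does not. Wang, Chen and Zhu (2024) develop adaptive example sampling within the backward pass. Apers, Cornelissen and Wang (2025) analyze independent sketches in products of several matrices.

The closest optimality result is that of Liu (2026), who finds the best mean-square growth factor when a fixed matrix is replaced by i.i.d. unbiased rank-$r$ matrices that do not depend on the iterate. For an orthogonal matrix this factor is $1/p$. Liu's sketches may use full knowledge of the matrix. Ours see it only through VJPs, but may depend on the gradients and on each other, and this is what permits the smaller factors $\lambda$ and $\kappa$.

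**Tools.** The gated orthogonal model follows mean-field studies such as Pennington, Schoenholz and Ganguli (2017). Equation (1) is a Hoeffding (1948) decomposition. Estimator (2) applies the weights of Horvitz and Thompson (1952) to the path formula of Bauer (1974). Khetan and Oh (2019) weight walks in a similar way to estimate spectra.

Bounding variance by correlation with a test function is classical (Barankin, 1949). Rotation invariance is a standard tool for matrix-vector query lower bounds (Simchowitz, El Alaoui and Recht, 2018; Sun et al., 2019). Our sharp constant at large depth uses the subset selection theorem of Guruswami and Sinop (2012).

## A Proofs

Unless stated otherwise, asymptotic notation refers to $n\to\infty$. It may depend on the fixed parameters, but not on the scheme.

### A.1 One Random Layer

Let $\Phi(Z)$ be the maximum of $\|PZ\|^2$ over orthogonal projections $P$ of rank $r$. Then $\|Z\|^2-\Phi(Z)$ is the squared distance from $Z$ to the matrices of rank at most $r$. By Cauchy–Schwarz, for every real $u$,
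$$\Phi(Z)\le ru+\sqrt r\,\|ZZ^\top-uI\|.\tag{3}$$
We use three known facts.

**(F1) Haar moments.** Let $W$ be Haar on $O(n)$ and let $\Lambda$ be diagonal, with $\mu_i=\operatorname{Tr}\Lambda^i/n$. Then $\langle Wx,\Lambda Wy\rangle$ has mean $\mu_1\langle x,y\rangle$ and variance
$$(\mu_2-\mu_1^2)\,\frac{n\|x\|^2\|y\|^2+(n-2)\langle x,y\rangle^2}{(n-1)(n+2)}\le\frac{\mu_2}{n}\big(\|x\|^2\|y\|^2+\langle x,y\rangle^2\big).$$

**(F2) Concentration** (Meckes, 2019, Theorem 5.17). If $f$ is $\sigma$-Lipschitz on $SO(n)$, then $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-(n-2)u^2/(24\sigma^2)}$. This also applies on $O(n)$ to functions of fewer than $n$ rows of $W$, or of the images of fewer than $n$ vectors, since these have the same law under both groups.

**(F3) Row selection** (Guruswami and Sinop, 2012, Theorem 1.1). For $r\le k\le n$, every $Z\in\mathbb R^{n\times B}$ has $k$ rows such that the projection $Q$ onto their span satisfies
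$$\|Z(I-Q)\|^2\le\frac{k+1}{k+1-r}\big(\|Z\|^2-\Phi(Z)\big).$$

A scheme knows the gates in advance, so we condition on them. Put $\delta=n^{-1/4}$. Call a matrix $\Xi=(\xi_{ib})$ with bounded entries *regular* if it has two properties.

**(R1)** For all $b$ and all $b'\ne b$, the averages over $i$ of $\xi_{ib}$, $\xi_{ib}\xi_{ib'}$, $\xi_{ib}^2$ and $\xi_{ib}^2\xi_{ib'}^2$ are within $\delta$ of $0,0,1,1$ respectively.

**(R2)** For every set of at least $n^{0.9}$ rows, the empirical covariance matrix $\Sigma\in\mathbb R^{B\times B}$ of these rows satisfies $|(\Sigma-I)_{bb'}|\le\delta$ for all $b,b'$ outside some set $J$ of size at most $n^{2/3}$.

**Lemma A.1.** Each $\Xi_\ell$ is regular with probability $1-o(1)$.

*Proof.* Property (R1) follows from Hoeffding's inequality and a union bound.

For (R2), fix the rows. Call $\{b,b'\}$, possibly a singleton, *bad* if its entry of $\Sigma$ violates the bound. This has probability at most $6e^{-c_0n^{0.4}}$ for some $c_0>0$, and these events are independent for disjoint sets. The union of a maximal disjoint family of bad sets can serve as $J$, unless the family has more than $n^{2/3}/2$ members. So (R2) fails with probability at most
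$$2^n\big(6B^2e^{-c_0n^{0.4}}\big)^{\lfloor n^{2/3}/2\rfloor}=o(1).\qquad∎$$

Call $Y\in\mathbb R^{n\times B}$ *tame* if its columns have norm $O(1)$ and $\|Y^\top Y\|\le n^{0.6}$. This implies $\|Y\|_{\rm op}\le n^{0.3}$.

**Lemma A.2 (One layer).** Fix a regular $\Xi$ and tame matrices $X,Y$, and let $W$ be Haar on $O(n)$. Put $N=\Xi\odot WY$, $Z=WX+N$ and $a=\|Y\|^2$, and let $s=O(1)$ bound the column norms of $Y$. The following hold uniformly in $\Xi,X,Y$.

1. $\|Z^{(b)}\|^2=\|X^{(b)}\|^2+\|Y^{(b)}\|^2+o(1)$, both in expectation and, with probability $1-o(1)$, for all $b$ at once.
2. Both $\mathbb E\|NN^\top-\frac anI\|^2$ and $\mathbb E\|WYN^\top\|^2$ are at most $s^2a+o(n)$.
3. If $\operatorname{rank}X\le r$, then $\mathbb E\Phi(Z)\le\|X\|^2+pa+s\sqrt{ra}+s^2r+o(n)$.
4. For fixed $t\in(1,1/p)$, $\mathbb E[\|Z\|^2-\Phi(Z)]\ge\gamma_t(a-ts^2r)-o(n)$.

*Proof.* **Part 1.** The mean follows from (F1) and (R1). The map $W\mapsto\|Z^{(b)}\|$ is $O(1)$-Lipschitz, so (F2) with $u=\delta$ and a union bound give the second claim.

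**Part 2.** Let $\Omega=Y^\top Y$. By (F1) and (R1),
$$\mathbb E(N^\top N)_{bb'}=\Omega_{bb'}\big(1_{b=b'}+O(\delta)\big).\tag{4}$$
The squares of these means sum to at most $(1+\delta)^2s^2a+\delta^2\|\Omega\|^2=s^2a+o(n)$. The variances of the entries of $N^\top N$ sum to at most
$$\frac{1+\delta}{n}\big(a^2+\|\Omega\|^2\big)+O(1)=\frac{a^2}{n}+o(n).$$
Since $\mathbb E\|N\|^2=a+o(n)$, the first bound follows from
$$\|NN^\top-\tfrac anI\|^2=\|N^\top N\|^2-\tfrac{2a}{n}\|N\|^2+\tfrac{a^2}{n}.$$
For the second, (4) gives $\mathbb E\|WYN^\top\|^2=\langle\Omega,\mathbb EN^\top N\rangle\le s^2a+\delta\|\Omega\|^2$, and $\delta\|\Omega\|^2\le n^{0.95}$.

**Part 3.** Let $Q$ project onto the row space of $X$. For every projection $P$,
$$\|PZ\|^2=\|PZQ\|^2+\|PN(I-Q)\|^2 .$$
Hence
$$\Phi(Z)\le\|WX+NQ\|^2+\Phi(N)=\|X\|^2+2\langle WX,N\rangle+\|NQ\|^2+\Phi(N).$$
The cross term has mean $O(\delta n)$. By (4),
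$$\mathbb E\|NQ\|^2\le\sum_b\Omega_{bb}Q_{bb}+\delta\|\Omega\|\sqrt r\le s^2r+o(n).$$
Finally, (3) and Part 2 give $\mathbb E\Phi(N)\le pa+s\sqrt{ra}+o(n)$.

**Part 4.** Let $k=\lfloor tr\rfloor$. Fix a set $S$ of $k$ rows, and let $Q$ project onto the span of these rows of $Z$. We claim that, for some $c_1>0$, with probability at least $1-4e^{-c_1n^{1.2}}$,
$$\|Z(I-Q)\|^2\ge(1-k/n)(a-s^2k)-o(n).\tag{5}$$
A union bound over the at most $2^n$ sets $S$, followed by (F3), then proves Part 4.

To prove (5), replace the block of rows $W_{S^c}$ by $W'W_{S^c}$, where $W'$ is an independent Haar element of $SO(n-k)$. This preserves the law of $W$ and leaves $Q$ unchanged. Condition on $W$, and put $x=W_{S^c}X$ and $y=W_{S^c}Y$. Then $Z_{S^c}=W'x+\Xi_{S^c}\odot W'y$.

Let $\bar\xi$ and $\Sigma$ be the empirical mean and covariance of the rows of $\Xi_{S^c}$. The rows of $W'$ are uniform unit vectors, so
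$$\mathbb E_{W'}(Z_{S^c}^\top Z_{S^c})_{bb'}=\big\langle x^{(b)}+\bar\xi_by^{(b)},\,x^{(b')}+\bar\xi_{b'}y^{(b')}\big\rangle+(y^\top y)_{bb'}\Sigma_{bb'} .$$
The first term defines a positive semidefinite matrix.

For the second, note that $y^\top y\preceq\Omega$, so $\|y^\top y\|\le n^{0.6}$. Split the matrix $y^\top y\odot(\Sigma-I)$ according to (R2). The entries with both indices outside $J$ form a matrix of norm at most $n^{0.35}$. The remaining entries form a matrix of rank at most $2n^{2/3}$ and norm $O(n^{0.6})$. Both matrices therefore have nuclear norm $o(n)$. It follows that
$$\mathbb E_{W'}\|Z_{S^c}(I-Q)\|^2\ge\sum_b\|y^{(b)}\|^2(1-Q_{bb})-o(n).\tag{6}$$

The function $W'\mapsto\|Z_{S^c}(I-Q)\|$ is $O(n^{0.3})$-Lipschitz and bounded by $O(\sqrt n)$. By (F2) with $u=n^{0.4}$, inequality (6) holds without the expectation, except with probability $2e^{-c_1n^{1.2}}$.

It remains to control the norms $\|y^{(b)}\|$. The function
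$$\phi(W)=\Big(\sum_b\big(\|y^{(b)}\|-\sqrt{1-k/n}\,\|Y^{(b)}\|\big)^2\Big)^{1/2}$$
is $\|Y\|_{\rm op}$-Lipschitz. Applying (F1) with $\Lambda$ the indicator of $S^c$ gives $\mathbb E\phi^2=O(1)$. By (F2), $\phi\le n^{0.4}$ except with probability $2e^{-c_1n^{1.2}}$. On that event,
$$\sum_b\Big|\|y^{(b)}\|^2-(1-k/n)\|Y^{(b)}\|^2\Big|=O(n^{0.9}).$$
Since $0\le Q_{bb}\le1$ and $\sum_bQ_{bb}\le k$, inequality (5) follows. ∎

**Iterating the lemma.** Call a random matrix $Z$ *controlled* if its column norms are bounded by a deterministic constant and $\|Z^\top Z\|=O(\sqrt n)$ in probability. Such a matrix is tame with probability $1-o(1)$. The seed matrix is controlled, because independence of its columns gives
$$\mathbb E\|HH^\top-\tfrac BnI\|^2\le B.\tag{7}$$

Left multiplication by a matrix of bounded operator norm preserves control. So does the step $(X,Y)\mapsto Z$ of Lemma A.2, provided $W$ is independent of $(X,Y,\Xi)$. Indeed, $Z^\top Z\preceq2X^\top X+2N^\top N$, and Part 2 gives $\mathbb E\|N^\top N\|=O(\sqrt n)$ for tame $Y$ and regular $\Xi$.

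Controlled matrices have squared norm $O(n)$ surely. Failures of tameness or regularity therefore change the expected squared norms and traces below by only $o(n)$.

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Let $P$ be a rank-$r$ projection, let $\Pi=WPW^\top$, and let $\Lambda$ be diagonal with bounded entries. For $x,y$ in the range of $P$,
$$\mathbb E\langle\Lambda Wx,\Pi\Lambda Wy\rangle=\alpha_\Lambda\langle x,y\rangle,\qquad \mathbb E\langle\Lambda Wx,(I-\Pi)\Lambda Wy\rangle=(\mu_2-\alpha_\Lambda)\langle x,y\rangle.\tag{8}$$
This holds because both forms are invariant under orthogonal maps of that range. Taking a trace and using (F1),
$$\alpha_\Lambda=r^{-1}\mathbb E\|PW^\top\Lambda WP\|^2=\mu_1^2+p(\mu_2-\mu_1^2)+O(1/n).$$
For $\Lambda=\operatorname{diag}(D_\ell^{(b)})$, we have $\alpha_\Lambda\to\alpha$ and $\mu_2\to1$, boundedly and in probability.

The matrix $\Gamma_\ell$ has eigenvalue $\alpha$ on the range of $\Pi_\ell$, and $\alpha'=(1-c)p$ on its complement. A direct computation gives
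$$\frac{\alpha}{\sqrt\alpha}+\frac{1-\alpha}{\sqrt{\alpha'}}=\sqrt\lambda=\sqrt\alpha+\frac{1-p}{p}\sqrt{\alpha'}.\tag{9}$$

*Upper bound.* At step $0$, use a uniform mask of size $r$, which costs $1/p$. At step $\ell+1$, take a uniformly random subspace of each eigenspace of $\Gamma_\ell$, with relative dimensions $q_1\to\sqrt{\alpha/\lambda}$ and $q_2\to\sqrt{\alpha'/\lambda}$. By the second identity in (9), both limits lie in $(0,1)$, and the two dimensions can be chosen to sum to $r$.

Let $R_{\ell+1}$ be the sum of the two projections, divided by $q_1$ and $q_2$ respectively, and query its range. Conditionally on the past, $\mathbb ER_{\ell+1}=I$ and
$$\mathbb E\|R_{\ell+1}z\|^2=\|\Pi_\ell z\|^2/q_1+\|(I-\Pi_\ell)z\|^2/q_2 .$$
These sketches do not depend on the gates. By (8) and (9), each step multiplies the second moment by $\alpha/q_1+(1-\alpha)/q_2+o(1)=\lambda+o(1)$.

*Lower bound: correlation.* Given a locally unbiased scheme, define
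$$T_0=H,\qquad T_{\ell+1}=\Gamma_\ell^{-1/2}\big(D_{\ell+1}\odot W_\ell P_\ell T_\ell\big).$$
Each $T_\ell$ is known before step $\ell$. It is controlled, with a column bound that does not depend on $m$.

Condition on the seeds and gates. Average first over $W_\ell$ using (8), and then over $\widetilde Z_\ell=P_\ell\widetilde Z_\ell$. This gives
$$\mathbb E\langle\widehat Z_{\ell+1}^{(b)},T_{\ell+1}^{(b)}\rangle=\chi_{\ell b}\,\mathbb E\langle\widetilde Z_\ell^{(b)},T_\ell^{(b)}\rangle=\chi_{\ell b}\,\mathbb E\langle\widehat Z_\ell^{(b)},T_\ell^{(b)}\rangle .$$
Here $\chi_{\ell b}$ is a bounded function of $D_{\ell+1}^{(b)}$, and it tends to $\sqrt\lambda$ in probability by (9). Removing the conditioning,
$$\mathbb E\langle\widehat G,W_LP_LT_L\rangle=(\lambda^{L/2}+o(1))B.\tag{10}$$

*Lower bound: size of the test matrix.* We show by induction that
$$T_\ell T_\ell^\top\preceq\tfrac BnI+E_\ell,\qquad E_\ell\succeq0,\qquad \mathbb E\operatorname{Tr}E_\ell\le C_\ell\sqrt{nB}+o(n),$$
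with $C_\ell$ independent of $m$. For $\ell=0$ this follows from (7).

For the inductive step, let $Y=W_\ell P_\ell T_\ell$ and $a=\|Y\|^2$. Then $a\le pB+\operatorname{Tr}E_\ell$. Also $YY^\top\preceq\frac Bn\Pi_\ell+E'$ for some $E'\succeq0$ with $\operatorname{Tr}E'\le\operatorname{Tr}E_\ell$. With $N=\Xi_{\ell+1}\odot Y$,
$$(D_{\ell+1}\odot Y)(D_{\ell+1}\odot Y)^\top=cYY^\top+(1-c)\tfrac anI+\Delta,$$
$$\Delta=(1-c)\big(NN^\top-\tfrac anI\big)+\sqrt{c(1-c)}\,\big(YN^\top+NY^\top\big).$$
The first expression is bounded in the positive semidefinite order by
$$\tfrac Bn\Gamma_\ell+cE'+\tfrac{1-c}{n}(\operatorname{Tr}E_\ell)I+|\Delta| .$$
Since $\operatorname{Tr}|\Delta|\le\sqrt n\|\Delta\|$, Lemma A.2(2) gives $\mathbb E\operatorname{Tr}|\Delta|\le C'\sqrt{nB}+o(n)$, with $C'$ independent of $m$. Conjugating by $\Gamma_\ell^{-1/2}$ multiplies the traces of the error terms by at most $1/\alpha'$. This completes the induction.

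Thus $\mathbb E\|P_LT_L\|^2\le(p+Cm^{-1/2}+o(1))B$. Applying Cauchy–Schwarz to (10) proves the theorem. ∎

**Proof of Proposition 3.2.** A path $j$ lies in $S$ with probability $\pi_{d(j)}>0$, which proves unbiasedness.

Let $\widehat G_A$ be the estimator (2) for the gates that define $G_A$, with the same set $S$ and hence the same queries. Then $\widehat G=\sum_Aw_A\widehat G_A$. The $\widehat G_A$ are orthogonal in $L^2$, for the same reason as in (1).

Fix $A$ and $b$. Now $M_\ell=I$ for $\ell\notin A$. The matrices $M_\ell$ are independent of each other and of the seed, because $\bar W_1,\dots,\bar W_L$ are independent Haar matrices. Flipping the sign of column $u$ of $\bar W_\ell$ shows that
$$\mathbb E(M_\ell)_{iu}(M_\ell)_{iv}=0\qquad(u\ne v).$$
Consequently $\mathbb E\langle x_j,x_{j'}\rangle=0$ for $j\ne j'$. This is immediate if $j_L\ne j_L'$. Otherwise, apply the last identity at a layer where $j_\ell=j'_\ell$ and $j_{\ell-1}\ne j'_{\ell-1}$.

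For $\ell\in A$, the fourth moments of a uniform unit vector give $\mathbb E(M_\ell)_{iu}^2=(1+2\cdot1_{i=u})/(n+2)$, which is a stochastic matrix. So the numbers $\mathbb E\|x_j\|^2$ form a probability law on paths that move only at layers in $A$. Under this law $d(j)\le|A|+1$, with equality except with probability $O(1/n)$. Since $S$ is independent of the $x_j$,
$$\mathbb E\|\widehat G_A^{(b)}\|^2=\sum_j\frac{\mathbb E\|x_j\|^2}{\pi_{d(j)}}\le\frac1{\pi_{|A|+1}}.\tag{11}$$
Summing with weights $w_A^2$ bounds the cost.

The fast version replaces $1/\pi_{d(j)}$ by $p^{-|A|-1}$ in $\widehat G_A$. These weights differ by $O(1/n)$ when $d(j)=|A|+1$, and by $O(1)$ otherwise. The same orthogonality gives the last claim. ∎

### A.3 Proofs of Section 4

Fix a sequence of unbiased schemes, one for each $n$. The matrix $W_\ell$ is independent of everything seen before its query, and later steps depend on it only through the answer. So, given the transcript, the $W_\ell$ are independent, and each is uniform among the orthogonal matrices with the known restriction to the range of $P_\ell$. Its conditional mean is $W_\ell P_\ell$.

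For a real vector $\theta$ indexed by the subsets of $[\ell+1]$, define $\theta^0_A=\theta_A$ and $\theta^1_A=\theta_{A\cup\{\ell+1\}}$ for $A\subseteq[\ell]$. Set
$$Z_0(\theta)=\theta_\emptyset H,\qquad Z_{\ell+1}(\theta)=W_\ell P_\ell Z_\ell(\theta^0)+\Xi_{\ell+1}\odot W_\ell P_\ell Z_\ell(\theta^1),$$
$$F_\ell(\theta)=\limsup_n\ r^{-1}\,\mathbb E\|P_\ell Z_\ell(\theta)\|^2 .$$

By multilinearity, $G_\theta=\sum_A\theta_AG_A$ has conditional mean $W_LP_LZ_L(\theta)$ given the transcript. Unbiasedness and (1) give
$$B\langle w,\theta\rangle=\mathbb E\langle\widehat G,G_\theta\rangle=\mathbb E\langle\widehat G,W_LP_LZ_L(\theta)\rangle .$$
A vanishing bias would only add $o(B)$ here. By Cauchy–Schwarz,
$$\liminf_n\ \text{cost}\ \ge\ m\,\langle w,\theta\rangle^2/F_L(\theta).\tag{12}$$

**Lemma A.3 (Retained energy).** Let $(\rho,\tau)$ be a pair of one of two types:
$$\text{(a)}\quad p<\rho<1,\ \ \tau=\frac1{1-\rho}\Big(1+\frac1{4(\rho-p)}\Big);\qquad\text{(b)}\quad\rho=1-\gamma_t,\ \ \tau=t\in(1,1/p).$$
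Then
$$F_{\ell+1}(\theta)\le F_\ell(\theta^0)+\rho F_\ell(\theta^1)+(1-\rho)\tau\|\theta^1\|^2 .\tag{13}$$
For pairs of type (a), we also have
$$F_\ell(\theta)\le\sum_A\theta_A^2\big(m\rho^{|A|+1}+\tau\big).\tag{14}$$

*Proof.* By induction and Lemma A.2(1), $Z_\ell(\theta)$ is controlled, and its largest column norm is at most $\|\theta\|+o(1)$ in probability.

Condition on everything seen before the answer at step $\ell$. Apply Lemma A.2 with $X=P_\ell Z_\ell(\theta^0)$, $Y=P_\ell Z_\ell(\theta^1)$ and any fixed $s>\|\theta^1\|$. However the next query is chosen, $\|P_{\ell+1}Z_{\ell+1}(\theta)\|^2\le\Phi(Z_{\ell+1}(\theta))$.

For type (a), use Part 3 together with
$$s\sqrt{ra}\le(\rho-p)a+\frac{s^2r}{4(\rho-p)} .$$
For type (b), use Parts 1 and 4. Taking expectations, and then letting $s\downarrow\|\theta^1\|$, gives (13).

By (3) and (7), $F_0(1)\le pm+\sqrt m$, which is at most $m\rho+\tau$ for type (a). Induction with (13) gives (14). ∎

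Choosing $\theta_A=w_A/(m\rho^{|A|+1}+\tau)$ in (12) and (14) yields, for every pair of type (a),
$$V\ge\mathbb E\,\frac1{\rho^{K+1}+\tau/m}.\tag{15}$$

**Proof of Theorem 4.1.** The limit in $n$ has now been taken, and asymptotic notation refers to $m\to\infty$.

*Part (i), lower bound.* Take the pair of type (a) with
$$\rho=p\Big(1+\frac{1-p}{2(1+k_*)}\Big).\tag{16}$$
Then $\tau\le C_p'(1+k_*)$ and $(\rho/p)^{k_*}\le2$. Hence $\rho^{K+1}\le2\max\{p^{K+1},1/m\}$, and (15) gives the claim.

*Part (i), upper bound.* Split (1) into a low part, with $|A|+1\le k_*$, and a high part. By (11), the transported mask estimates the low part with second moment at most $\mathbb E[p^{-K-1};\,K+1\le k_*]$ per example.

For a single example, the high part can be computed exactly with $\lfloor k_*\rfloor+1$ VJPs per layer. One VJP propagates the full gradient. The others propagate the sums over $|A|=k$ for $0\le k<\lfloor k_*\rfloor$, each of which is obtained from the sums for $k$ and $k-1$ at the previous layer. Sampling $\lfloor r/(\lfloor k_*\rfloor+1)\rfloor$ examples uniformly thus estimates the high part with second moment at most $(1+k_*)\,m\,\mathbb P(K+1>k_*)$ per example.

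Choose between these two estimators with a fair coin, and double the output. This scheme is unbiased and costs at most $2(1+k_*)\Psi$.

*Part (ii), first line.* Proposition 3.2 gives the upper bound. In (15), take $\rho=p+k_*^{-2}$, so that $\tau=O(k_*^2)$. Uniformly over $K\le(1-\varepsilon/2)k_*$, we have $\rho^{K+1}+\tau/m=(1+o(1))p^{K+1}$. Tilting the binomial law by $p^{-K}$ gives
$$V\ge(1-o(1))\,\frac{\kappa^L}{p}\,\mathbb P\big(K'\le(1-\varepsilon/2)k_*\big),\qquad K'\sim\operatorname{Binomial}\Big(L,\frac{1-c}{p\kappa}\Big).$$
The mean and variance of $K'$ are at most $(1-\varepsilon)k_*$. So the probability tends to one by Chebyshev's inequality.

*Part (ii), second line.* Here $\mathbb EK\le(1-\varepsilon)k_*$ and $L=O(k_*)$. By Hoeffding's inequality,
$$\Psi/m\le p^{-1}m^{-\varepsilon/2}+\mathbb P\big(K>(1-\varepsilon/2)k_*\big)$$
is at most a negative power of $m$. The upper bound of part (i) concludes.

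*Part (ii), third line.* Keeping $r$ examples gives $V\le m$. Let $L'=\lceil(1+\varepsilon/2)L_*\rceil$. For $L'\le\ell\le L$ and $A\subseteq[\ell]$, define
$$\theta^{[\ell]}_A=\sqrt{c^{\ell-|A|}(1-c)^{|A|}}\ \,1\{|A\cap[L']|\ge k_*\},\qquad f_\ell=F_\ell(\theta^{[\ell]}).$$
For all such $\ell$,
$$\|\theta^{[\ell]}\|^2=\langle w,\theta^{[L]}\rangle=\mathbb P\big(\operatorname{Binomial}(L',1-c)\ge k_*\big)=1-o(1).$$

Inequality (14) with the choice (16) gives $f_{L'}\le2+\tau=O(k_*)$. For the remaining layers, the two halves of $\theta^{[\ell+1]}$ are $\sqrt c\,\theta^{[\ell]}$ and $\sqrt{1-c}\,\theta^{[\ell]}$. So (13) with a pair of type (b) gives
$$f_{\ell+1}-t\le\big(1-(1-c)\gamma_t\big)(f_\ell-t).\tag{17}$$
Since $L-L'\ge\varepsilon L_*/2-1$, it follows that $f_L\le t+o(1)$. By (12), $V\ge(1-o(1))m/t$, and $t>1$ can be taken arbitrarily close to one.

*Part (iii).* Take $\theta=w$. Then (17) holds from $\ell=0$, with $f_0\le m$. Hence
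$$m\ge V\ge\frac{m}{t+m\big(1-(1-c)\gamma_t\big)^L}.$$
Let $L\to\infty$, and then $t\downarrow1$. ∎

**Proof of Proposition 4.2.** Let $P_\ell$ now project onto the span of the columns of $U_\ell$ and $W_\ell^\top U_\ell'$. It has rank at most $r$. Revealing the two answers one after the other shows that, given the transcript, the $W_\ell$ are again independent, and uniform subject to their restrictions to the ranges of the $P_\ell$. Define
$$Z_0=H,\qquad Z_{\ell+1}=D_{\ell+1}\odot W_\ell P_\ell Z_\ell,\qquad Z'_{\ell+1}=D_{\ell+1}\odot W_\ell Z_\ell,$$
and put $a_\ell=\mathbb E\|Z_\ell\|^2$ and $e_\ell=\mathbb E\|(I-P_\ell)Z_\ell\|^2$. As in (12), the cost is at least $B/a_L$.

The projection $P_\ell$ now depends on $W_\ell$, but $Z_\ell$ does not. So Lemma A.2 applies to $Z'_{\ell+1}$, with $X=\sqrt c\,Z_\ell$ and $Y=\sqrt{1-c}\,Z_\ell$. Moreover, $Z_{\ell+1}$ is the conditional mean of $Z'_{\ell+1}$ given the transcript through step $\ell$. By induction and conditional Jensen, each $Z_\ell$ is controlled, and its largest column norm is at most $1+o(1)$ in probability.

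Let $\omega$ be the diagonal of $I-W_\ell P_\ell W_\ell^\top$, normalized to have sum one. Then $\|\omega\|^2\le1/(n-r)$. The conditional law of $W_\ell$ gives
$$\mathbb E\|Z'_{\ell+1}-Z_{\ell+1}\|^2=\mathbb E\sum_b\|(I-P_\ell)Z_\ell^{(b)}\|^2\sum_i\omega_i(D_{\ell+1})_{ib}^2 .$$
The matrix $D_{\ell+1}\odot D_{\ell+1}-\mathbf 1$ has bounded, centered, i.i.d. entries, so its operator norm is $O(\sqrt n)$ with probability $1-o(1)$. On that event,
$$\sum_b\Big|\sum_i\omega_i(D_{\ell+1})_{ib}^2-1\Big|=O(\sqrt n).$$
Hence $\mathbb E\|Z'_{\ell+1}-Z_{\ell+1}\|^2=e_\ell+o(n)$. Pythagoras' theorem and Lemma A.2(1) then give $a_{\ell+1}=a_\ell-e_\ell+o(n)$.

Finally, $P_{\ell+1}Z_{\ell+1}$ has rank at most $r$. By Lemma A.2(4),
$$(1-c)\gamma_t(a_\ell-tr)-o(n)\le\mathbb E\|Z'_{\ell+1}-P_{\ell+1}Z_{\ell+1}\|^2\le2e_\ell+2e_{\ell+1}+o(n).$$
Therefore
$$a_{\ell+2}-tr\le\big(1-(1-c)\gamma_t/2\big)(a_\ell-tr)+o(n).$$
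Iterating from $a_0=B$, and using $a_L\le a_{L-1}+o(n)$ when $L$ is odd, proves the proposition. ∎
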